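# THE COST OF REDUCING SELF-ORGANIZATION TO LEARNING IN PATTERN RECOGNITION

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

A recognition system must estimate the distribution p(v/a) of the patterns v within each class, or *image*. In learning, a teacher names the image of every pattern. In self-organization there is no teacher, and a mixture of distributions has to be fitted.

Shlezinger [1] proposed a general relation between these problems: an algorithm for learning from weighted patterns should yield an algorithm that maximizes the likelihood of the mixture. His method, now called the EM algorithm [2], alternates learning with recognition and uses nothing else about the distributions. It can stop at a poor local maximum. This leaves the underlying question open. Can some other use of the same subroutines solve the problem, and how many calls does it need?

We study this question for exponential families with D features, where learning is a convex problem. The procedures considered may do unlimited computation, but they reach the distributions only through the subroutines. We prove the following.

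1. For two images and any given sample, the worst-case number of calls needed to approximate the maximum likelihood equals, within a factor O(D), the number of linearly separable divisions of the sample. For m patterns in general position and fixed D this is of order m^D. Exhaustive search comes essentially within log 2 per pattern of the optimum, and substantially fewer calls guarantee no finite error at all. For s images and D ≥ 2s − 1, the worst-case exponent of m lies between (s − 1)(D − 2s + 2) and (s − 1)D.
2. If the sample is really drawn from a mixture of two images, fitting that mixture with a bounded number of images still requires 2^{Ω(D)} calls.
3. Allowing arbitrarily many images in the answer does not remove the difficulty. There are families with polynomially bounded features and parameters in which a teacher, a sample of polynomial size and two calls suffice to learn two images. Without the teacher, exp(cD^{1/8}) patterns and calls, of accuracy exp(−cD^{1/8}), produce only mixtures almost disjoint from the true one.

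None of these lower bounds uses an assumption from complexity theory. The first two hold at every fixed accuracy of the subroutines. The families are specially constructed, so the bounds concern general methods and do not exclude fast algorithms for particular distributions.

## FORMULATION OF THE PROBLEM

A *family of dimension D* consists of a finite set V of patterns, a feature map T: V → ℝ^D and positive weights h(v). Its images are

$$p(v/a)=\frac{h(v)e^{a\cdot T(v)}}{Z(a)},\qquad Z(a)=\sum_{v\in V}h(v)e^{a\cdot T(v)},\qquad a\in\mathbb R^D. \tag{1}$$

A *procedure* is given V, T and a sample v₁, …, v_m. It may be randomized. It obtains information about h through three kinds of calls, each of accuracy δ ∈ (0, 1].

**Learning.** Given a probability vector α on V, the subroutine returns an a for which Σ α(v) log p(v/a) is within δ of its supremum.

**Recognition.** Given a, it returns log Z(a) within δ. This supplies all posterior probabilities and likelihood ratios, since h cancels from them.

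**Generation.** Given a, it returns a random pattern whose distribution is within δ of p(·/a). This call does not occur in [1]; admitting it strengthens the lower bounds.

Distance between distributions always means total variation. A procedure must work with any subroutines that meet these specifications. We require every parameter in its answer to have been submitted to recognition, which costs one call per image.

We also consider *exact procedures*. These are deterministic, have δ = 0, apply learning only to weightings of the sample, and do not use generation. The algorithm of [1], stopped after finitely many steps, is of this kind.

**The self-organization problem.** For A = {a₁, …, a_s; p₁, …, p_s} put

$$L(A)=\sum_{i=1}^m\log\sum_{k=1}^s p_k\,p(v_i/a_k),\qquad L^*=\sup_A L(A). \tag{2}$$

A *Δ-solution* is a mixture of at most s images with L(A) ≥ L* − mΔ. We seek the number of calls needed to find one.

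Write x_i = T(v_i) and I = {1, …, m}. A nonempty proper subset S of I is *separable* if some affine function is positive at the x_i with i ∈ S and negative at the others. Let σ be the number of separable sets. By Cover's formula [3],

$$\sigma\le 2\sum_{j=1}^{D}\binom{m-1}{j}\le 2m^D-2, \tag{3}$$

and the first inequality is an equality for points in general position.

## AN EXHAUSTIVE ALGORITHM FOR THE SELF-ORGANIZATION PROBLEM

A *cell* is a nonempty intersection of at most s − 1 separable sets. The whole set I counts as a cell.

**Stage 1.** For each cell J, apply learning to the uniform distribution on J. Apply recognition to the resulting parameter a(J).

**Stage 2.** For each partition of I into at most s cells J_k, form the mixture with parameters a(J_k) and probabilities |J_k|/m. Return the mixture with the greatest computed likelihood. This stage makes no calls.

**Theorem 1.** The algorithm makes at most 2(σ + 1)^{s−1} calls and finds a (log s + 3δ)-solution.

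**Proof.** Take any A with positive p_k. Assign each v_i to the first image that maximizes p_k p(v_i/a_k). Each comparison between two images is the sign of an affine function of x_i. Hence the nonempty parts J_k are cells, and

$$L(A)\le m\log s+\sum_k\sum_{i\in J_k}\log\big(p_k\,p(v_i/a_k)\big).$$

Replacing p_k by |J_k|/m and a_k by a(J_k) lowers the double sum by at most mδ. The new double sum is at most the log-likelihood of a mixture examined at Stage 2. These log-likelihoods are computed within mδ, apart from a common constant, so the selection loses at most 2mδ more. The theorem is proved.

For two images the term log 2 can be made as small as desired. Fix an even q. For each pattern, round the smaller of its two posterior probabilities under A down to a multiple of 1/q, and give the remainder to the larger one. Neither probability grows by a factor above 1 + 2/q. By identity (8) of [1], a learning stage with these weights gives log-likelihood at least L(A) − m(2/q + δ).

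The rounded weights are determined by the signs of m(q − 1) affine functions on ℝ^{D+1}, so there are at most (2mq)^{D+1} possibilities. Trying them all gives a (2/q + 3δ)-solution in 4(2mq)^{D+1} calls.

## OPTIMALITY OF THE ALGORITHM

All our constructions start from reference weights h₀ and lower some of them:

$$h_u(v)=h_0(v)e^{-g_u(v)},\qquad g_u\ge0.$$

The index u is uniformly distributed on a finite set. The subscripts 0 and u on p and Z indicate the weights used. We say that a parameter a *exposes* u if

$$\sum_v p_0(v/a)\,g_u(v)>\delta/3.$$

If a does not expose u, Jensen's inequality gives

$$e^{-\delta/3}\le Z_u(a)/Z_0(a)\le1,\qquad p_u(v/a)\le e^{\delta/3}p_0(v/a). \tag{4}$$

**Lemma 1.** Suppose that each a exposes u with probability at most ρ. Then the families h_u have subroutines of accuracy δ with the following property. If a procedure makes at most N calls and its sample is independent of u, then with probability at least 1 − Nρ no parameter in its answer exposes u.

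**Proof.** We define reference answers that do not depend on u. Each call has one parameter: the output for learning, and the input otherwise. We show that the reference answer is admissible for h_u unless this parameter exposes u.

For recognition and generation, answer exactly according to h₀. Admissibility follows from (4).

For learning, put x̄ = Σ α(v)T(v) and φ_u(a) = a·x̄ − log Z_u(a). Up to a constant, φ_u is the function to be maximized. For λ > 0 let a_λ maximize φ₀(a) − λ|a|²/2, and put q_λ = p₀(·/a_λ).

Since φ₀ is bounded above, comparison with a = 0 shows that λ|a_λ|² is bounded. Therefore x̄ − Σ q_λT = λa_λ tends to zero with λ. Along a subsequence, q_λ tends to a distribution q with Σ qT = x̄. Moreover,

$$\sum q_\lambda\log(q_\lambda/h_0)=\varphi_0(a_\lambda)-\lambda|a_\lambda|^2\le\varphi_u(a_\lambda).$$

Nonnegativity of relative entropy gives, for every b,

$$\varphi_u(b)\le\sum q\log(q/h_0)+\sum q\,g_u .$$

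Choose λ so that replacing q by q_λ changes the right-hand side by at most δ/3 for each of the finitely many u. The reference answer is a_λ. If it does not expose u, then sup φ_u ≤ φ_u(a_λ) + 2δ/3, as required.

Let the subroutines for h_u give the reference answer when its parameter does not expose u, and any admissible answer otherwise. The run with reference answers is independent of u and contains at most N parameters. With probability at least 1 − Nρ none of them exposes u, and then the actual run coincides with it. The lemma is proved.

A function c on W ⊂ V will be called *generic* if there are no D + 2 patterns of W on which it agrees with an affine function of T. Generic functions are dense, since only finitely many proper subspaces are excluded.

**Lemma 2.** Let c be generic on W and h₀ = e^{−Rc} on W. Let g_u equal BR on a set W_u ⊂ W and zero elsewhere, where B ≥ 0 is fixed. Suppose that each pattern belongs to W_u with probability at most β. Then, for all sufficiently large R, Lemma 1 applies with ρ = (D + 1)β.

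**Proof.** There is a γ > 0 such that on every set of D + 2 patterns of W, the uniform distance from c to the affine functions of T is at least γ. On W,

$$R^{-1}\log p_0(v/a)=R^{-1}\big(a\cdot T(v)-\log Z_0(a)\big)-c(v).$$

Consequently, for every a, at most D + 1 patterns of W have probability greater than e^{−γR}. With probability at least 1 − (D + 1)β none of them lies in W_u. In that case Σ p₀g_u ≤ BR|W|e^{−γR}, which is below δ/3 for large R. The lemma is proved.

We call a list x₁, …, x_m ∈ ℝ^D *U-hard for s images* if the following two statements hold for every Δ > 0. In both, the family has dimension D and the sample has the features x₁, …, x_m.

(i) For every δ > 0 and every procedure making at most N calls, there is a family, with subroutines of accuracy δ, on which the procedure finds a Δ-solution with probability at most N(D + 1)/U.

(ii) Every exact procedure making at most U/(3(D + 1)) calls fails to find a Δ-solution on some family in which every weighting of the sample has a unique maximum likelihood parameter.

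Statement (ii) needs its own argument. The function Z is analytic, and each of its exact values depends on all the weights.

**Lemma 3.** Let numbers C(J) be assigned to the nonempty sets J ⊂ I, so that their sum over any partition of I into at most s parts is at most C*. Let 𝒰 be a nonempty collection of such sets. Suppose that for each u ∈ 𝒰 there are s affine functions ℓ_k with

$$\sum_{i\in J}\ell_k(x_i)\le C(J)\quad\text{for all }k\text{ and all }J\ne u,\qquad \sum_{i\in I}\max_k\ell_k(x_i)>C^*. \tag{5}$$

Then the list is |𝒰|-hard for s images.

**Proof.** Let η > 0 be the smallest excess over C* in (5), and put ξ = η/(4m). The set V consists of:

- the m sample patterns;
- D + 1 patterns whose features span a simplex containing all x_i in its interior;
- a pattern w_J for each nonempty J ⊂ I, with T(w_J) the mean of the x_i, i ∈ J.

Choose generic values c(w_J) within ξ of C(J)/|J|. Put c = B on the remaining patterns, h₀ = e^{−Rc}, and W_u = {w_u}, with g_u as in Lemma 2. For a sufficiently large B, independent of R, condition (5) gives

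$$h_u(v)\,e^{R\ell_k(T(v))}\le e^{R\xi}\quad\text{for all }v,\ k,\ u. \tag{6}$$

Write L̃ = L − Σ_i log h(v_i). It differs from L by a constant and depends on the weights only through Z.

Since p₀(w_J/a) ≤ 1, every a satisfies

$$\sum_{i\in J}\big(a\cdot x_i-\log Z_0(a)\big)\le R\big(C(J)+|J|\xi\big).$$

Partitioning the sample according to the image that gives each pattern the greatest probability, we obtain for every A

$$\tilde L_0(A)\le R(C^*+\eta/4). \tag{7}$$

Now let a_k be the linear part of Rℓ_k. Summing (6) over v gives

$$a_k\cdot x-\log Z_u(a_k)\ge R\ell_k(x)-R\xi-\log|V|.$$

With p_k = 1/s it follows that

$$\sup_A\tilde L_u(A)\ge R(C^*+3\eta/4)-m\log(s|V|). \tag{8}$$

Take R large enough for Lemma 2, and so large that the right-hand side of (8) exceeds that of (7) by more than m(Δ + 1).

If no parameter of the answer A exposes u, then L̃_u(A) ≤ L̃₀(A) + m by (4), so A is not a Δ-solution. Lemmas 1 and 2 with β = 1/|𝒰| bound the probability of success on average over u, and hence for some u. This proves (i).

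For (ii), run the exact procedure on h₀. The simplex ensures that each learning problem has a unique solution, characterized by ∇log Z(a) = x̄. Let F be the span of the functions p₀(v/a) and T_j(v)p₀(v/a) on V, for j = 1, …, D and all parameters a of the run. Its dimension r is at most N(D + 1) ≤ |𝒰|/3.

Give F the norm ‖f‖ = Σ|f(v)|. Choose a basis f₁, …, f_r of unit vectors whose determinant has the largest absolute value. By Cramer's rule, the coordinates of any f ∈ F are at most ‖f‖ in absolute value. Hence |f(v)| ≤ ‖f‖ Σ_j|f_j(v)|. The numbers Σ_j|f_j(v)| add up to r, so for some u ∈ 𝒰

$$|f(w_u)|\le\tfrac13\|f\|,\quad\text{that is,}\quad |f(w_u)|\le\tfrac12\sum_{v\ne w_u}|f(v)|\qquad(f\in F).$$

By the Hahn–Banach theorem there are t(v) ∈ [−½, ½] such that f(w_u) = Σ_{v≠w_u} t(v)f(v) for all f ∈ F. Define

$$h(w_u)=e^{-BR}h_0(w_u),\qquad h(v)=\big(1+(1-e^{-BR})t(v)\big)h_0(v)\quad(v\ne w_u).$$

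These weights are positive, and Σ f h/h₀ = Σ f for all f ∈ F. Thus Z and ∇Z are unchanged at every parameter of the run. The procedure receives exactly the same answers, and its output still satisfies (7). But h ≤ (3/2)h_u, so (8) holds for h with a loss of at most m log(3/2) < m. The lemma is proved.

**Theorem 2.**

a) Every list x₁, …, x_m with σ > 0 is σ-hard for two images.

b) Let s ≥ 2, n > d ≥ 1, m = (s − 1)n + 1 and D = d + 2(s − 1). Some list of m points in ℝ^D is U-hard for s images, where

$$U=\Big[\sum_{j=1}^d\binom{n-1}{j}\Big]^{s-1}.$$

**Proof.** For each separable S choose an affine λ_S that is positive on S, negative elsewhere, and has sum 1 over S. There is a κ ∈ (0, 1) such that each λ_S has sum at most 1 − κ over every set J ≠ S.

a) Apply Lemma 3 with C(J) = 1, C* = 2, and 𝒰 the separable sets. The functions ℓ₁ = λ_u/(1 − κ) and ℓ₂ = λ_{I∖u} satisfy (5).

b) Take y₁, …, y_n in general position in ℝ^d, and define λ_S and κ for these points. Let 𝒮 consist of their separable sets that contain the index 1. By (3), |𝒮|^{s−1} = U. Give each subset of {1, …, n} the code ω(S) = Σ_{i∈S} 2^{i−1}, and write S̄ for the complement of S.

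The list consists of the origin and s − 1 blocks of points

$$x_{bi}=(y_i,\ e_b,\ 2^{i-1}e_b),\qquad b=1,\dots,s-1,\quad i=1,\dots,n,$$

where the e_b are the coordinate vectors of ℝ^{s−1}. For a set J of these points, let J_b be its set of indices in block b. Put H = (s − 1)4ⁿ and G = max(3H, H/κ), and define

$$C(J)=\begin{cases}G+\sum_b\omega(J_b)^2&\text{if }J\text{ contains the origin},\\ G-\omega(\bar S)^2&\text{if }J\text{ is a copy of some }S\in\mathcal S\text{ in one block},\\ G-H&\text{otherwise.}\end{cases}$$

We claim that one may take C* = sG. In any partition, the part containing the origin contributes at most G + H, and every other part at most G. The total is therefore at most sG if there are fewer than s parts, or if some part is of the third kind. Otherwise there are s − 1 parts of the second kind. They lie in different blocks, because each contains the index 1. The squares then cancel, and the total is exactly sG.

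Given S₁, …, S_{s−1} ∈ 𝒮, let u consist of the origin and the set S̄_b in each block b. Put τ_b = ω(S̄_b). There is an affine function with

$$\ell_0(0)=G+1-\sum_b\tau_b^2,\qquad \ell_0(x_{bi})=2\tau_b\,2^{i-1}.$$

Its sum over a set J containing the origin is

$$C(J)+1-\sum_b\big(\omega(J_b)-\tau_b\big)^2,$$

which is at most C(J) unless J = u. Its sum over a set not containing the origin is at most 2H ≤ G − H ≤ C(J).

For each b choose an affine ℓ_b that equals (G − τ_b²)λ_{S_b}(y_i) on block b and is at most −G at all other points of the list. This is possible by adjusting the constant term and the coefficients of the middle group of coordinates. The sum of ℓ_b over the copy J of S_b in block b equals C(J). Over any other set it is at most (1 − κ)G ≤ G − H.

Finally, using ℓ₀ on u and ℓ_b on the copy of S_b gives the total sG + 1. Thus (5) holds, and the theorem is proved.

In particular, take two images and Δ ≥ log 2 + 3δ. The number of calls needed to succeed with probability ½ on every family lies between σ/(2(D + 1)) and 2σ + 2. Hence restarting the algorithm of [1] from every separable division is optimal within a factor O(D).

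## SAMPLES DRAWN FROM A MIXTURE OF TWO IMAGES

The samples in Theorem 2 need not resemble any mixture from the family. From now on the patterns are drawn independently from such a mixture P, and the task is to approximate P by a mixture of images.

**Theorem 3.** Let M be a matrix of zeros and ones with n columns and real rank at most D, and let 2 ≤ t ≤ n. Let β be the largest fraction of rows that are constant on one and the same set of t columns. Then there are V, T of dimension D and n distinguished patterns with the following property.

For all δ, ε > 0, and every procedure using m patterns and at most N calls, there are weights h, subroutines of accuracy δ and a mixture P of two images such that:

- P is within ε of the uniform distribution on the distinguished patterns;
- with probability at least 1 − N(D + 1)β − ε, every image in the answer gives probability above ε to fewer than t distinguished patterns.

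**Proof.** Write M_{ui} = b_u·z_i with b_u, z_i ∈ ℝ^D. The i-th distinguished pattern has features z_i and weight 1. For each set J of t columns add a pattern w_J whose feature vector is the mean of the z_i, i ∈ J. Give it weight e^{−Rc(w_J)}, where c is generic with values in [−2, −1].

The probability p₀(w_J/a) is at least e^R times the geometric mean of the probabilities of the distinguished patterns in J. Hence fewer than t distinguished patterns have probability above e^{−R}.

Let u be a random row. Put g_u = 3R on those w_J for which row u is constant on J, and zero elsewhere. Define

$$\ell_1(x)=-3t(1-b_u\cdot x),\qquad \ell_2(x)=-3t\,b_u\cdot x.$$

The function h_u e^{Rℓ₁(T)} equals 1 on the distinguished patterns with M_{ui} = 1, and is at most e^{−R} on all other patterns. Indeed, either row u is not constant on J, and then ℓ₁(T(w_J)) ≤ −3, or else h_u(w_J) ≤ e^{−R}. The same holds for ℓ₂ and the entries M_{ui} = 0.

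The distribution P proportional to h_u(e^{Rℓ₁(T)} + e^{Rℓ₂(T)}) is a mixture of two images. It tends to the uniform distribution on the distinguished patterns as R → ∞. For large R the sample can therefore be coupled, with failure probability at most ε, to a uniform sample independent of u. Lemmas 1 and 2, together with (4), complete the proof.

On the event described in the theorem, an answer with s′ images is at distance at least

$$1-s'(t-1)/n-(n+1)\varepsilon \tag{9}$$

from P.

**Corollary 1.** Let s′ ≤ D/2. Suppose that a procedure, with any fixed sample size and accuracy, approximates every mixture of two images in dimension D within ¼ with probability ⅔, using at most s′ images. Then it makes at least 2^{⌊D/(2s′)⌋}/(2(D + 1)) calls.

**Proof.** Take n = D, all 2^D possible rows, and t − 1 = ⌊D/(2s′)⌋. Then β = 2^{1−t}, and (9) exceeds ¼ for small ε. Thus N(D + 1)β ≥ ½.

**Corollary 2.** Suppose that the same approximation, with no restriction on s′, is always possible in N = N(D) calls. The sample size and the accuracy may depend on V and T. Then every matrix of zeros and ones of rank D has a constant submatrix containing at least a fraction 1/(8N²(D + 1)) of its entries.

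**Proof.** Take t = ⌈n/(2N)⌉. If t = 1, the majority entries of one column suffice. Otherwise, since s′ ≤ N, expression (9) exceeds ¼ for small ε. Hence β ≥ 1/(2N(D + 1)), and at least half of the rows counted by β have the same constant value.

Nisan and Wigderson [4] showed that the log-rank conjecture follows from the existence of constant submatrices of relative size exp(−(log D)^{O(1)}). Thus a procedure with quasi-polynomially many calls, however accurate its subroutines, would imply that conjecture.

The construction also gives a hardness result when nothing about the family is hidden.

**Corollary 3.** Fix s′ ≥ 2 and Δ > 0, and let the family be given as an explicit table. It is NP-hard to find a mixture of s′ images whose log-likelihood is at least the supremum for two images minus mΔ. This holds even if the empirical distribution is a limit of mixtures of two images.

**Proof.** It is NP-hard to color a 2-colorable 3-uniform hypergraph with s′ colors [5]. Given one on D vertices, let the sample consist of the vertices, with coordinate vectors as features and with weight 1. Put μ = e^{−D(Δ + log D)}. For each edge add a pattern at the mean of its vertices, with an integer weight greater than 2/μ and of polynomial length.

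Lowering the parameters of one color class to −∞ gives the uniform distribution on the other class. So the empirical distribution is a limit of mixtures of two images, and the supremum is −D log D.

A mixture with the required likelihood gives every vertex probability at least μ. Color each vertex by an image that gives it probability at least μ/2. If an edge had only one color, its pattern would have probability greater than 1 in that image. Hence the coloring is proper, and the corollary is proved.

We now give an unconditional bound that allows any number of images in the answer and needs no extremely large parameters.

**Theorem 4.** There is a constant c > 0 such that the following holds for all large D, with Q = exp(cD^{1/8}). There is a finite collection of families of dimension D with common V and T, each with a mixture P of two images. The features, the logarithms of the weights and the two true parameters are bounded by a polynomial in D. Both images have prior probability at least ¼, and the Bayes error is at most 1/Q. Furthermore:

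a) Given m patterns from either image, one learning call of accuracy δ returns, with probability at least 0.9, an estimate whose Kullback–Leibler loss is at most δ + 9D/√m.

b) Let a procedure use at most Q patterns from P and at most Q calls. Then for one of the families, with suitable subroutines of accuracy 1/Q, the mixture that it returns is at distance at least 1 − 1/Q from P with probability at least 1 − 1/Q.

**Proof.** Since zero features can be appended, it suffices to treat

$$d=j(j+1),\qquad D=\binom d2,\qquad K=\sqrt{j/1152},\qquad r=\frac1{288K},$$

for large integers j. Here K is of order D^{1/8}. We prove the assertions with e^{K/4} in place of Q, and then choose c so that Q ≤ e^{K/4}.

For x ∈ {−1, 1}^d put T(x) = (x_i x_l)_{i<l}. These features have two properties that we need.

First, T(u)·T(x) = ((u·x)² − d)/2 for all sign vectors u and x. The number d is at distance at least j from every square, so

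$$|r\,T(u)\cdot T(x)|\ge rj/2=2K. \tag{10}$$

Thus each of the exponentially many vectors T(u) divides the cube with a wide margin.

Second, let x be uniform and let y ∈ ℝ^D be a unit vector. Then y·T(x) is a polynomial of degree two with L² norm 1. By Bonami's inequality [6, Theorem 9.21], its L^q norm is at most q − 1 for q ≥ 2. Expanding the exponential gives

$$\mathbf E\,e^{|y\cdot T(x)|/6}\le\sum_{q\ge0}(e/6)^q\le2. \tag{11}$$

*The families.* Let u be a uniform sign vector. Let Y be a maximal ½-separated subset of the unit sphere of ℝ^D that contains the coordinate vectors and their negatives. Then |Y| ≤ 5^D, and for every a some y ∈ Y has a·y ≥ |a|/2. There are three kinds of patterns.

| Pattern | Features | h₀ | h_u |
|---|---|---|---|
| x ∈ {−1, 1}^d | T(x) | 2^{−d}e^{−2K} | 2^{−d}/(2 cosh(r T(u)·T(x))) |
| one blank pattern | 0 | e^{−K} | e^{−K} |
| w_y, y ∈ Y | 144Dy | e^{−6D} | e^{−6D − g_u(w_y)} |

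Here g_u(w_y) = D² if |y·T(u)| > 6K, and g_u(w_y) = 0 otherwise. By (10), the function g_u = log(h₀/h_u) lies between 0 and D² everywhere.

*The true mixture.* Its parameters are a_± = ±rT(u), and P is proportional to h_u(e^{a₊·T} + e^{a₋·T}). Before normalization, every point of the cube has mass exactly 2^{−d}.

If g_u(w_y) = 0, then |a_±·T(w_y)| ≤ 3D. In every case |a_±·T(w_y)| ≤ D². So the patterns w_y contribute at most 5^D e^{−3D} ≤ e^{−D} to each Z_u(a_±). Including the blank pattern, we find that P is within 4e^{−K} of the uniform distribution on the cube, whatever u is.

By (10), the smaller posterior probability is at most e^{−4K} on the cube. This gives the bound on the Bayes error. By the central limit theorem, the two prior probabilities tend to Pr(χ₁² > 1) ≈ 0.32 and its complement.

*Proof of b).* We first show that every reference image almost misses the cube:

$$\sum_{x\in\{-1,1\}^d}p_0(x/a)\le2e^{-K}\quad\text{for all }a. \tag{12}$$

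If |a| ≤ 1/6, the cube contributes at most 2e^{−2K} to Z₀(a) by (11), while the blank pattern contributes e^{−K}. If |a| > 1/6, the cube contributes at most exp(−2K + |a|√D). Some w_y then contributes at least exp(72D|a| − 6D) ≥ exp(36D|a|). This proves (12).

Applying (11) to u shows that each g_u(w_y) is nonzero with probability at most 2e^{−K}. Together with (12), this gives for every a

$$\mathbf E_u\sum_v p_0(v/a)\,g_u(v)\le4D^2e^{-K}.$$

By Markov's inequality, Lemma 1 applies with ρ = 12D²e^{−K}/δ.

Take δ = e^{−K/4} and m, N ≤ e^{K/4}. Couple the sample to a uniform sample from the cube. The probability that the coupling fails, or that a parameter of the answer exposes u, is at most

$$4e^{-3K/4}+12D^2e^{-K/2}\le e^{-K/4}.$$

The same bound therefore holds for some fixed u. Outside this event, (4) and (12) show that every image in the answer gives the cube probability at most 3e^{−K}. So does their mixture, whereas P gives the cube probability at least 1 − 4e^{−K}. This proves b).

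*Proof of a).* Under either true image, E|T|² ≤ 2D, because the patterns w_y have total probability O(e^{−D}). With probability at least 0.9 the sample mean x̄ therefore satisfies |x̄ − ET| ≤ √(20D/m). In that case |x̄| ≤ 6√D.

The function g_u vanishes at w_y when y is a coordinate vector or its negative. Hence log Z_u(a) ≥ 144√D|a| − 6D, and

$$a\cdot\bar x-\log Z_u(a)\le6D-138\sqrt D\,|a|.$$

The left-hand side is nonnegative at a = 0. The returned parameter â thus satisfies |â| ≤ √D, as does the true parameter a*. By the defining property of â,

$$\sum_v p_u(v/a^*)\log\frac{p_u(v/a^*)}{p_u(v/\hat a)}\le\delta+|\hat a-a^*|\,|\bar x-\mathbf ET|\le\delta+\frac{9D}{\sqrt m}.$$

The theorem is proved.

Our recognition call does not report h(v). Part b) persists, with a smaller c, if the procedure may request the probability p(v/a) of any pattern it can name but is not given the list V. To see this, replace each v by ⌈Λh_u(v)⌉ copies of weight 1, carrying independent uniform labels from [0, 1]. As Λ → ∞, the distributions of the features change by a factor 1 + o(1) uniformly in a, and Z is multiplied by Λ(1 + o(1)). The probability of drawing a copy twice or guessing a label tends to zero. The new calls can therefore be simulated by the old ones, by attaching a fresh label to each pattern received.

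We do not claim that the exponent 1/8 is optimal. For subroutines much more accurate than 1/Q, and answers with arbitrarily many images, our result is the conditional obstacle of Corollary 2.

## OTHER WORK ON THE SELF-ORGANIZATION PROBLEM

The paper [7] exhibits poor local maxima of the mixture likelihood and shows that randomly started EM converges to poor critical points. It concerns particular iterations, whereas our bounds cover every procedure built from the same subroutines.

Several hardness results are known. Maximum likelihood for mixtures of spherical normal distributions is NP-hard on arbitrary samples [8]. Learning a mixture of two subspaces over the field of two elements can be as hard as learning parity with noise [9]. These already separate learning from self-organization in running time, under complexity assumptions. They do not determine the number of calls, and [9] does not concern exponential families of polynomial dimension. The statistical query bound of [10] becomes superpolynomial when the number of images grows. Theorem 4 needs only two.

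In the positive direction, [11] and [12] learn any fixed number of normal images in polynomial time. Theorem 4 shows that no argument using only the three subroutines can extend this to all exponential families. The closest general reduction known to us is [13], which builds a learner for mixtures from an agnostic learner for one image. It controls the sample size but uses exhaustive enumeration. The greedy method of [14] takes few steps, but each step optimizes a new image inside a mixture, which is a different task from weighted learning.

Some of our devices come from earlier work. The enumeration in Theorem 1 follows the treatment of clustering in [15]. Lower bounds by indistinguishable answers go back to [16]. Hiding a small change of a convex body is familiar from oracle bounds for norm maximization [17], and limits on optimization subroutines in online prediction are proved in [18]. The basis in Lemma 3 is Auerbach's, and the resulting estimate is the bound on total sensitivity used in [19]. Corollary 3 follows the coloring reductions of [20]. To our knowledge, the matching bound of Theorem 2 and the bounds for correctly specified mixtures in Theorems 3 and 4 have not appeared before.

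## REFERENCES

1. M. I. Shlezinger, "The interaction of learning and self-organization in pattern recognition," Kibernetika, 4, no. 2, 81–88, 1968.
2. A. P. Dempster, N. M. Laird, and D. B. Rubin, "Maximum likelihood from incomplete data via the EM algorithm," J. Roy. Statist. Soc. B, 39, 1–38, 1977.
3. T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," IEEE Trans. Electronic Computers, EC-14, 326–334, 1965.
4. N. Nisan and A. Wigderson, "On rank vs. communication complexity," Combinatorica, 15, 557–565, 1995.
5. I. Dinur, O. Regev, and C. Smyth, "The hardness of 3-uniform hypergraph coloring," Combinatorica, 25, 519–535, 2005.
6. R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.
7. C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. Jordan, "Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences," arXiv:1609.00978, 2016.
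8. C. Tosh and S. Dasgupta, "Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard," J. Machine Learning Research, 18, 2018.
9. A. Chen, A. De, and A. Vijayaraghavan, "Learning a mixture of two subspaces over finite fields," Proc. ALT, 2021.
10. I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," Proc. FOCS, 2017.
11. A. Moitra and G. Valiant, "Settling the polynomial learnability of mixtures of Gaussians," arXiv:1004.4223, 2010.
12. M. Belkin and K. Sinha, "Polynomial learning of distribution families," arXiv:1004.4864, 2010.
13. H. Ashtiani, S. Ben-David, and A. Mehrabian, "Sample-efficient learning of mixtures," arXiv:1706.01596, 2017.
14. J. Q. Li and A. R. Barron, "Mixture density estimation," Proc. NIPS, 1999.
15. M. Inaba, N. Katoh, and H. Imai, "Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering," Proc. Symp. Computational Geometry, 1994.
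16. A. S. Nemirovski and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
17. A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits, "Deterministic and randomized polynomial-time approximation of radii," Mathematika, 48, 63–105, 2001.
18. E. Hazan and T. Koren, "The computational power of optimization in online learning," Proc. STOC, 2016.
19. M. Langberg and L. J. Schulman, "Universal ε-approximators for integrals," Proc. SODA, 2010.
20. L. Pitt and L. G. Valiant, "Computational limitations on learning from examples," J. ACM, 35, 965–984, 1988.

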